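# The Generalized Linear Complementarity Problem: Exponential Separation of Vertical Block and Square Z-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementarity problems with a fixed Z-matrix are compared through their value functions. The constant vector depends affinely on $d$ parameters, and the value is an affine term plus a nonnegative combination of the components of the least solution. It is shown that one extra row in a triangular M-matrix can produce a value function that square Z-matrices cannot approximate within a factor $2-\varepsilon$ unless their order is at least $\exp(\varepsilon^2d/32)-1$. With two rows in every block, $O(d)$ columns produce a norm for which the best factor attainable by square Z-matrices of order $n\ge d^2$ is $\max(1,\sqrt d/\log n)$, up to a power of $\log d$. The norms that square Z-matrices can approximate are characterized, up to a factor $O(\log d)$, as sums of maxima of linear forms.

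**Key words:** Complementarity problems, Z-matrices, least element theory, optimal stopping, lower bounds

## 1. Introduction

The generalized linear complementarity problem (GLCP) allows several inequalities for each variable, where the linear complementarity problem (LCP) allows one. For Z-matrices the two problems have the same least element theory, and both are solved by linear programming. In this paper we ask whether the generalization enlarges what can be modeled at a reasonable size. We show that it does, and that for norms the gain is nearly as large as possible.

An $m\times n$ matrix $N$ is a *vertical block matrix* of type $(m_1,\dots,m_n)$ if its rows are divided into blocks $N^1,\dots,N^n$, with $m_j$ rows in $N^j$. For $q\in R^m$, divided in the same way, the problem GLCP$(q,N)$ of Cottle and Dantzig [4] asks for $z\in R^n$ with

$$w=Nz+q\ge0,\qquad z\ge0,\tag{1}$$

$$z_j\prod_{i=1}^{m_j}w^j_i=0\qquad(j=1,\dots,n).\tag{2}$$

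Ebiefung and Kostreva [8, Theorem 2] proved that if $N$ is a vertical block Z-matrix and (1) is feasible, then (1) has a least element, and this element satisfies (2). The square case appears in Tamir [17]. Their motivation was the generalized Leontief model [7], in which the rows of a block are competing technologies.

Vertical problems are often treated by converting them to square ones. The usual conversion repeats columns [4, 15] and in general destroys the Z-property. Klaus [12] gave a reduction within the class of hidden K-matrices. One may therefore hope for a concise conversion within the class Z, with a fixed matrix and an affine change of the data. We rule this out. For the value functions of Definition 2 below, with arbitrary real coefficients, we obtain three results.

* Value functions of square problems satisfy a superadditivity inequality (Theorem 1). It follows that for a certain choice between two alternatives, a square problem of subexponential order does asymptotically no better than adding the alternatives (Theorem 2).
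* In the approximation of norms on $R^d$, any square Z-matrix can be replaced by a bidiagonal one of polynomially related order, at a loss of a factor $O(\log d)$ (Theorem 3).
* Square problems of polynomial order approximate every norm within $O(\sqrt d)$. For a norm given by a vertical block M-matrix with $O(d)$ rows, this cannot be improved by more than a power of $\log d$ (Theorem 4).

The closest earlier work known to us concerns triangular matrices and is phrased in terms of input convex neural networks [2]. Networks with ReLU units are square problems, and networks with maxout units correspond to vertical ones. Hertrich and Loho [9] and Hertrich and Stargalla [10] prove exponential lower bounds that apply to maxout networks, and so do not separate the two classes. Bakaev et al. [3] show that input convex ReLU networks need depth $d-1$ to compute the maximum of $d$ numbers exactly. They also show that the maximum cannot be approximated when all weights are nonnegative. Our bounds allow signed dependence on the parameters, feedback and approximation error. For input convex ReLU networks they are exponential bounds on the depth, whatever the width.

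Section 2 fixes the terminology. Section 3 contains the results and their proofs, and Section 4 gives conclusions.

## 2. Definitions and Notation

DEFINITION 1. A *representative submatrix* of $N$ is a square matrix whose $j$-th row is a row of $N^j$. We call $N$ a *vertical block Z-matrix* if all its representative submatrices have nonpositive off-diagonal entries. It is a *vertical block M-matrix* if they also have positive principal minors.

DEFINITION 2. Let $X\subseteq R^d$ be convex. A *Z-formulation* on $X$ consists of a vertical block Z-matrix $N$, affine maps $q:R^d\to R^m$ and $a:R^d\to R$, and a vector $c\ge0$, such that GLCP$(q(x),N)$ is feasible for each $x\in X$. Let $z(x)$ be the least solution and $w(x)=Nz(x)+q(x)$. The *value function* is

$$f(x)=a(x)+c\cdot z(x).$$

The formulation is *square* if each block has one row. We then write $M$ for $N$ and call $n$ the *order*.

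Thus $f$ is the optimal value of a linear program over (1). Each $z_j(x)$ is convex in $x$.

DEFINITION 3. The digraph of $M$ has an arc from $j$ to $l$ when $M_{jl}\ne0$. The *height* $H$ of a square formulation is the largest number of distinct indices on a walk in this digraph.

Always $H\le n$. An input convex ReLU network has the form $z=(Pz-q(x))^+$ with $P\ge0$ strictly block triangular, and output $a(x)+c\cdot z$ with $c\ge0$. It is a square formulation with $M=I-P$, and its height is at most its number of hidden layers.

DEFINITION 4. A function $f$ *approximates $h$ within $\rho$* on $X$ if $h\le f\le\rho h$ on $X$. We use the same phrase for a formulation with value function $f$.

DEFINITION 5. A *sum of maxima of width $p$* is a finite sum of terms of the form $\max_{1\le s\le p}|a_s\cdot x|$.

The letter $C$ denotes absolute constants, which may change from line to line. Random signs and indices are uniform and independent unless stated otherwise. For a random sign vector $u$ we use the standard maximal and Khintchine inequalities

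$$E\max_{s\le p}a_s\cdot u\le\sqrt{2\ln p}\,\max_{s\le p}\|a_s\|_2,\qquad E|a_1\cdot u|\ge\tfrac12\|a_1\|_2.\tag{3}$$

We also use two facts about a norm $h$ on $R^d$ [18]. It has an *Auerbach basis*: a basis of unit vectors in which all coordinates of $x$ are at most $h(x)$ in absolute value. By John's theorem, some Euclidean norm approximates $h$ within $\sqrt d$.

## 3. Value Function Properties

Throughout this section $M$ is a square Z-matrix. After multiplying $M$ and $q$ by a positive number, we may assume that $P=I-M\ge0$. We begin with a standard fact.

LEMMA 1. *Let $z$ be the least solution of LCP$(q,M)$ and let $K$ be its support. Then $P_{KK}$ has spectral radius less than one. Hence $M_{KK}^{-1}\ge0$ and $z_K=-M_{KK}^{-1}q_K$.*

*Proof.* Otherwise the Perron–Frobenius theorem gives a nonzero $v\ge0$, supported in $K$, with $Mv\le0$. Then $z-\varepsilon v$ is feasible for small $\varepsilon>0$, a contradiction. The formula for $z_K$ follows from (2). □

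Square Z-matrices are closely related to optimal stopping [5]. We need a form of this relation that assumes nothing about the row sums of $P$.

Fix a square formulation and an integer $T\ge1$. Let $S=(S_0,\dots,S_T)$ consist of random indices in $\{1,\dots,n\}$, and put

$$W_t=n^{t+1}c_{S_0}P_{S_0S_1}\cdots P_{S_{t-1}S_t},$$

$$G_t(x)=a(x)-\sum_{s<t}W_sq_{S_s}(x),\qquad R_t(x)=\sum_{s<t}W_sw_{S_s}(x)+W_tz_{S_t}(x).$$

Then $G_t$ is affine in $x$, and $R_t\ge0$ on $X$. A quantity is *known at time $t$* if it depends on $S$ only through $S_0,\dots,S_t$. Stopping times take values in $\{0,\dots,T\}$ and may use auxiliary randomness independent of $S$.

LEMMA 2. *Let $x\in X$, and let $\tau_x$ be the first $t$ for which $z_{S_t}(x)=0$, $W_t=0$ or $t=T$.*

*(a) For every stopping time $\tau$, $\;EG_\tau(x)=f(x)-ER_\tau(x)\le f(x)$.*

*(b) $EG_{\tau_x}(x)\to f(x)$ as $T\to\infty$, uniformly on sets where $z(x)$ is bounded.*

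*(c) For each $S$ there is a set $\mathcal T(S)$ of at most $H+1$ times that contains $\tau_x$ for all $x\in X$.*

*Proof.* (a) Since $w-q=z-Pz$, the increment of $G_t+R_t$ from $t$ to $t+1$ is $W_{t+1}z_{S_{t+1}}-W_t(Pz)_{S_t}$. This has conditional mean zero. Thus $G_t+R_t$ is a martingale with mean $f(x)$, and the optional stopping theorem applies.

(b) Let $K$ be the support of $z(x)$. As $w_K(x)=0$, we have $ER_{\tau_x}(x)=c_K\cdot(P_{KK})^Tz_K(x)$, where the exponent is a power. Lemma 1 applies, and there are finitely many sets $K$.

(c) Let $t^*$ be the first $t$ with $W_t=0$ or $t=T$. Before $t^*$ the sequence $S$ is a walk in the digraph of $M$, possibly with pauses. So $\tau_x$ is either $t^*$ or the time of the first visit to one of at most $H$ indices. □

We now prove the superadditivity inequality. By Lemma 2(c), a stopping rule carries little information about a typical coordinate of $x$. Rules that serve different groups of coordinates can therefore be merged with few conflicts. The thinning in Step 2, which makes an acceptance probability exactly constant, is a device from online allocation; see Alaei [1].

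THEOREM 1. *Let $v_{bi}\in R^d$ for $1\le b\le r$ and $1\le i\le k$. Let $f$ be the value function of a square Z-formulation of height $H$ on a convex set containing all the points $\sum_b\pm v_{b,i_b}$. Suppose that*

$$\delta=\sqrt{2\ln(H+1)/k}<1,\qquad\text{and put}\qquad\theta=(1-\delta)^{r-1}.$$

*Then, for random signs $\sigma_b,u_i$ and random indices $i_b$,*

$$Ef\Big(\sum_{b=1}^r\sigma_bv_{b,i_b}\Big)-f(0)\ \ge\ \sum_{b=1}^r\Big[Ef\Big(\frac\theta k\sum_{i=1}^ku_iv_{bi}\Big)-f(0)\Big].\tag{4}$$

*Proof.* Put $Y=\sum_b\sigma_bv_{b,i_b}$ and $x_b(u)=(\theta/k)\sum_iu_iv_{bi}$. By convexity the domain contains $0$ and every $x_b(u)$. Fix $T$ and write $\tau_{b,u}$ for $\tau_{x_b(u)}$.

*Step 1: two rules that seldom disagree.* Given $S$, let $\pi^\pm_{bi}(t)$ be the probability over $u$ that $\tau_{b,u}=t$, conditional on $u_i=\pm1$. This number is known at time $t$, and

$$\tfrac12\big(\pi^+_{bi}(t)-\pi^-_{bi}(t)\big)=E_u\big[u_i\,1(\tau_{b,u}=t)\big].\tag{5}$$

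For fixed $b$ and $S$, let $s_t\in\{\pm1\}^k$ be the vector of signs of the numbers (5). Lemma 2(c) and (3) give

$$\frac1k\sum_i\frac12\sum_t|\pi^+_{bi}(t)-\pi^-_{bi}(t)|=\frac1kE_u[s_{\tau_{b,u}}\cdot u]\le\frac1kE_u\max_{t\in\mathcal T(S)}s_t\cdot u\le\delta.\tag{6}$$

For $i=i_b$ define

$$A_t=\sum_{s\le t}\min\big(\pi^+_{bi}(s),\pi^-_{bi}(s)\big),\qquad B^\pm_t=\sum_{s\le t}\pi^\pm_{bi}(s)-A_t,$$

with $A_{-1}=B^\pm_{-1}=0$. Draw $\xi_b$ uniformly from $(0,1]$, independently for each $b$, and set

$$\tau_b^\pm=t\quad\text{if}\quad\xi_b\in(A_{t-1},A_t]\cup(1-B^\pm_t,\,1-B^\pm_{t-1}].$$

For either sign these sets partition $(0,1]$, because $A_T+B_T^\pm=1$. Their endpoints are known at time $t$. Hence $\tau^\pm_b$ is a stopping time, and its law given $S$ and $i_b$ is $\pi^\pm_{b,i_b}$. The two times agree when $\xi_b\le A_T$. By (6),

$$\Pr(\tau_b^+\ne\tau_b^-\mid S)\le\delta\qquad\text{for every }S.$$

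*Step 2: merging the rules.* Let $D_b=\min(\tau_b^+,\tau_b^-)$ if the two times differ, and $D_b=\infty$ otherwise. The event $D_b\le t$ is known at time $t$. So is the number

$$\beta_b(t)=\Pr(D_{b'}>t\text{ for all }b'\ne b\mid S).$$

The $D_b$ are independent given $S$, so $\beta_b(t)\ge\theta$. Draw further independent uniform numbers $\eta_b\in(0,1]$ and signs $\sigma'_b$. Say that $b$ is *selected* if

$$D_b<\infty,\qquad D_b<D_{b'}\ \ (b'\ne b),\qquad\eta_b\le\theta/\beta_b(D_b).$$

At most one index is selected, and selection does not depend on $\sigma$ or $\sigma'$. Given $S,i_b,\xi_b$ with $\tau_b^+\ne\tau_b^-$, the index $b$ is selected with probability exactly $\theta$. Define

$$\tau=\begin{cases}\tau_b^{\sigma_b}&\text{if $b$ is selected},\\ \max_b\tau_b^{\sigma'_b}&\text{if no index is selected}.\end{cases}$$

A selection of $b$ becomes known at time $D_b$, which is no later than either $\tau_b^{\sigma_b}$ or the maximum in the second line. Thus $\tau$ is a stopping time.

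*Step 3: the payoff.* Write $G_t(x)=G_t(0)+\ell_t(x)$ with $\ell_t$ linear. Reversing $\sigma_b$ affects $\tau$ only if $b$ is selected. Therefore

$$\begin{aligned}E\big[\sigma_b\ell_\tau(v_{b,i_b})\big]&=\tfrac12E\big[1(b\text{ selected})\,(\ell_{\tau_b^+}-\ell_{\tau_b^-})(v_{b,i_b})\big]\\&=\tfrac\theta2E\big[(\ell_{\tau_b^+}-\ell_{\tau_b^-})(v_{b,i_b})\big]=E\,\ell_{\tau_{b,u}}(x_b(u)),\end{aligned}\tag{7}$$

where the last equality uses (5).

Next let $\tilde\tau_b$ be $\tau_b^{\sigma_b}$ if $b$ is selected, and $\tau_b^{\sigma'_b}$ otherwise. The sign used here is uniform given all the data other than $\sigma,\sigma'$. Hence $\tilde\tau_b$ and $\tau_{b,u}$ have the same law given $S$. Since $\tau$ is always one of the $\tilde\tau_b$ and $R_t(0)\ge0$,

$$ER_\tau(0)\le\sum_bER_{\tau_{b,u}}(0).$$

By Lemma 2(a) this says

$$EG_\tau(0)-f(0)\ge\sum_b\big[EG_{\tau_{b,u}}(0)-f(0)\big].\tag{8}$$

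Apply Lemma 2(a) at $Y$, conditionally on the auxiliary randomness, and then use (7) and (8). We obtain

$$Ef(Y)-f(0)\ge EG_\tau(Y)-f(0)\ge\sum_b\big[EG_{\tau_{b,u}}(x_b(u))-f(0)\big].$$

Letting $T\to\infty$ gives (4), by Lemma 2(b). □

We apply Theorem 1 to a model in which just one sector has several technologies. Let $r\ge2$ and $d=2kr$. Take variables $z_{bi}$, for $b\le r$ and $i\le2k$, each with the single row $z_{bi}-x_{bi}\ge0$. Take one more variable $z_0$ with the block

$$z_0-\sum_iz_{bi}\ge0\qquad(b=1,\dots,r).$$

All representative submatrices are triangular Z-matrices with unit diagonal. So this is a vertical block M-matrix of type $(1,\dots,1,r)$. The component $z_0$ of the least solution is

$$g(x)=\max_{b\le r}\sum_{i\le2k}x_{bi}^+.$$

THEOREM 2. *Let $X=\{x:g(x)\le1,\ g(-x)\le1\}$. Let $f$ be the value function of a square Z-formulation on $X$ of order $n$ and height $H$, and let $\delta,\theta$ be defined as in Theorem 1.*

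*(a) If $\delta<1$ and $f$ approximates $g$ within $\rho$ on $X$, then $\rho\ge r\theta$.*

*(b) If $\delta<1$, then $\sup_X|f-g|\ge(r\theta-1)/(2r)$.*

*(c) If $r=2$, $0<\varepsilon\le1$, and $f$ approximates $g$ within $2-\varepsilon$ on $X$, then $n\ge H\ge\exp(\varepsilon^2d/32)-1$.*

*(d) If $r=2$ and $f=g$ on $X$, then $n\ge2^{k-1}$. This holds even if $c$ is allowed to have negative entries.*

*Proof.* Use Theorem 1 with $v_{bi}=e_{b,i}-e_{b,k+i}$, where the $e_{b,i}$ are the unit vectors. Then $g(\pm Y)=1$ and $g(x_b(u))=\theta$. In (a) we have $f(0)=0$, and (4) gives $\rho\ge r\theta$. If $|f-g|\le\eta$ on $X$, then (4) gives $1+\eta+(r-1)\eta\ge r(\theta-\eta)$, which is (b). In (c), either $\delta\ge1$ or $2-\varepsilon\ge2(1-\delta)$. In both cases $\delta\ge\varepsilon/2$, and the bound follows from $d=4k$.

For (d), restrict to the points $\sum_iy_iv_{1i}+\sum_iy'_iv_{2i}$ with $\|y\|_1,\|y'\|_1<1$. There $g=\max(\|y\|_1,\|y'\|_1)$. Let $\Sigma$ be the set of such pairs $(y,y')$ with $\|y\|_1=\|y'\|_1$ and no zero coordinate, equipped with normalized surface measure. A point of $\Sigma$ with sign vectors $(u,u')$ has tangent hyperplane $u\cdot y=u'\cdot y'$.

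Let $Q_j$ be the set of $(y,y')$ for which some feasible $z$ has $z_j=0$. It is a projection of a polyhedron, hence a polyhedron. Near a point that lies on the boundary of no $Q_j$, the least solution has constant support, so it is affine by Lemma 1. But $g$ is not affine near any point of $\Sigma$. Hence the boundaries of the $Q_j$ cover $\Sigma$.

Describe the $Q_j$ by finitely many inequalities. Each of the corresponding hyperplanes either contains a given flat piece of $\Sigma$ or meets it in a null set. Thus almost every point of $\Sigma$ belongs to some $Q_j$ that lies on one side of the tangent hyperplane at that point. Let $\Sigma_j^-$ be the set of points of $\Sigma\cap Q_j$ for which $Q_j\subseteq\{u\cdot y\le u'\cdot y'\}$. Define $\Sigma_j^+$ by the opposite inequality.

Suppose that $(y,y')\in\Sigma_j^-$ has signs $(u,u')$ and that $(y,y'')\in\Sigma_j^-$. Then

$$\|y''\|_1=u\cdot y\le u'\cdot y'',$$

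so $y''$ has sign vector $u'$. The $2^k$ images of $\Sigma_j^-$ under sign changes of $y'$ are therefore disjoint, and $\Sigma_j^-$ has measure at most $2^{-k}$. By symmetry the same holds for $\Sigma_j^+$. Consequently $2n\,2^{-k}\ge1$. □

REMARKS: For fixed $r$ and $\ln(H+1)=o(k)$, the bounds in (a) and (b) are asymptotically attained by the identity matrix. Indeed, $s(x)=\sum_{b,i}x^+_{bi}$ approximates $g$ within $r$, and $s/r+(r-1)/(2r)$ differs from $g$ by at most $(r-1)/(2r)$ on $X$.

The condition $c\ge0$ cannot be dropped from (b). For $r=2$, write $g=\max(s_1,s_2)$. The powers of the forms $\lambda_1s_1+\lambda_2s_2$ with $\lambda\ge0$ span all polynomials in $s_1,s_2$. Hence signed combinations of the functions $(\lambda_1s_1+\lambda_2s_2-\mu)^+$ reach any fixed additive accuracy with a number of terms independent of $k$.

We turn to the characterization of the norms that square formulations can approximate. The first lemma removes the constant terms.

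LEMMA 3. *Suppose that a square Z-formulation of height $H$ approximates a norm $h$ within $\rho$ on a neighborhood of $0$. Then one of height at most $H$, with $q$ and $a$ linear, does so on $R^d$.*

*Proof.* Let $\alpha$ and $\gamma$ be the supports of $z(0)$ and $w(0)$, and let $\beta$ contain the remaining indices. By Lemma 1, $M_{\alpha\alpha}^{-1}\ge0$. Extend any $y\in R^\beta$ by

$$y_\gamma=0,\qquad y_\alpha=-M_{\alpha\alpha}^{-1}(M_{\alpha\beta}y+q_\alpha(x)).$$

The extension has slack zero on $\alpha$, slack $\bar My+\bar q(x)$ on $\beta$, and value $\bar a(x)+\bar c\cdot y$, where $\bar q$ and $\bar a$ are affine. Here $\bar c\ge0$, and

$$\bar M=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$$

is a Z-matrix. Each arc of $\bar M$ comes from a walk of $M$, so its height is at most $H$. At $x=0$ the extension of $y=0$ is $z(0)$. Hence $\bar q(0)=0$ and $\bar a(0)=f(0)=0$.

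The convex functions $z_j$ are continuous at $0$. For small $x$, therefore, $z_\alpha(x)>0$ and $w_\gamma(x)>0$, and by (2) the vector $z(x)$ is the extension of $z_\beta(x)$. So LCP$(\bar q(x),\bar M)$ is feasible for small $x$, and by linearity for all $x$. Its least solution satisfies $0\le y(x)\le z_\beta(x)$ for small $x$. The extension of $y(x)$ then tends to $z(0)$ and is feasible for small $x$, which gives $y(x)=z_\beta(x)$. The new value function thus agrees with $f$ near $0$, and it is positively homogeneous. □

The next lemma is Schechtman's sampling argument [16].

LEMMA 4. *If a sum of maxima of width $p$ is a norm on $R^d$, then a sum of maxima of width $p$ with at most $Cd^2$ terms approximates it within $6$.*

*Proof.* Write the norm as $\phi=\sum_l\phi_l$ with nonzero terms, and let $b_1,\dots,b_d$ be an Auerbach basis. The numbers $\nu_l=\sum_i\phi_l(b_i)/d$ sum to one, and $\phi_l/\nu_l\le d\phi$. Draw $L$ indices independently from $\nu$, and let $\phi'$ be the average of the functions $\phi_l/\nu_l$ drawn. If $\phi(x)=1$, the Chernoff bound gives

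$$\Pr\big(|\phi'(x)-1|>\tfrac12\big)\le2e^{-L/(12d)}.$$

The unit sphere of $\phi$ has a $\frac18$-net with at most $17^d$ points. For $L=Cd^2$, some outcome satisfies $\frac12\le\phi'\le\frac32$ on the net. The triangle inequality then gives $\frac27\phi\le\phi'\le\frac{12}7\phi$. Take $\frac72\phi'$. □

The following proof combines the martingale majorant of Davis and Karatzas [6] with a change of measure. After that change, the logarithmic estimate is the prophet inequality of Hill and Kertz [11] for bounded sequences.

THEOREM 3. *(a) Let $h$ be a norm on $R^d$. If a square Z-formulation of height $H$ approximates $h$ within $\rho$ on a neighborhood of $0$, then a sum of maxima of width $H+1$, with at most $Cd^2$ terms, approximates $h$ within $C\rho\ln(2d)$ on $R^d$.*

*(b) A sum of maxima of width $p$ with $L$ terms is the value function of a square Z-formulation on $R^d$ of order less than $2pL$ and height less than $2p$, whose matrix is a bidiagonal M-matrix.*

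*Proof.* (a) By Lemma 3, assume that the domain is $R^d$ and that $q$ and $a$ are linear. Define the linear forms

$$\lambda(x)=EG_T(x),\qquad U_t(x)=G_t(x)-E[G_T(x)\mid S_0,\dots,S_t].$$

Lemma 2(a) gives $|\lambda|\le\rho h$. Given a stopping time $\tau$, replace it by $T$ on the event $U_\tau(x)\le0$. Since $U_T=0$, Lemma 2(a) gives $E[U_\tau(x)^+]\le f(x)-\lambda(x)$. Adding the same inequality for $-x$, we get

$$E|U_\tau(x)|\le2\rho h(x)\qquad\text{for all stopping times }\tau.\tag{9}$$

Let $b_1,\dots,b_d$ be an Auerbach basis for $h$. By (9), the least supermartingale majorant of $|U_t(b_i)|$ has initial mean at most $2\rho$. The martingale in its Doob decomposition is also a majorant and has that same mean. Let $Z_t$ be the sum of these $d$ martingales. Then

$$EZ_T\le2\rho d,\qquad|U_t(x)|\le h(x)Z_t.$$

With the convention $0/0=0$, put

$$\psi(x)=E\Big[Z_T\max_{t\in\mathcal T(S)}\frac{|U_t(x)|}{Z_t}\Big].$$

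There are finitely many paths $S$, so $\psi$ is a sum of maxima of width $H+1$.

Let $h(x)=1$. The maximum above is at most one. For $0<y<1$, stop at the first $t$ with $|U_t(x)|>yZ_t$, or at $T$ if there is none. Optional stopping and (9) give

$$E\Big[Z_T\,1\Big(\max_t\frac{|U_t(x)|}{Z_t}>y\Big)\Big]\le2\rho\min(d,1/y).$$

Integrating over $y$ yields $\psi(x)\le2\rho(1+\ln d)$.

On the other hand $\tau_x\in\mathcal T(S)$, so optional stopping gives $\psi(x)\ge E|U_{\tau_x}(x)|$. Thus $|\lambda(x)|+\psi(x)\ge EG_{\tau_x}(x)$. By Lemma 2(b), we can choose $T$ so that the right side is at least $\frac12$ on the whole unit sphere. Then $2(|\lambda|+\psi)$ approximates $h$ within $\rho(6+4\ln d)$. Now apply Lemma 4.

(b) For linear forms $\ell_1,\dots,\ell_s$, put $z_1=0$ and

$$z_j=\big(z_{j-1}+\ell_{j-1}(x)-\ell_j(x)\big)^+\qquad(j=2,\dots,s).\tag{10}$$

This is an LCP with a bidiagonal M-matrix of order $s-1$, and $\ell_s(x)+z_s=\max_j\ell_j(x)$ by induction. Use $s=2p$ for each term and take the direct sum. □

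We now let the choice of technology occur at every stage of production. Put $h_0(x)=|x|$ on $R$, and define a norm $h_k$ on $R^d$, $d=4^k$, by

$$h_{k}\begin{pmatrix}x^{11}&x^{12}\\x^{21}&x^{22}\end{pmatrix}=\max\big\{h_{k-1}(x^{11})+h_{k-1}(x^{12}),\ h_{k-1}(x^{21})+h_{k-1}(x^{22})\big\}.$$

The coordinates are the leaves of a tree in which every internal node has a $2\times2$ array of children. Leaves have level $0$ and the root has level $k$.

At each internal node choose one row of children at random. Let $\mathcal A_v$ be the set of nodes reached from $v$ by following these choices, including $v$, and let $A_v$ be its set of leaves. Define $\mathcal B_v$ and $B_v$ in the same way with columns. We omit the subscript at the root. If $u_J$ denotes a random sign vector on $J$, extended by zeros, then

$$h_k(u_A)=2^k=\sqrt d,\qquad h_k(u_B)=1.\tag{11}$$

We show that sums of maxima can hardly distinguish these two random vectors. Comparisons of averages of this general kind were used for subspaces of $L_1$ by Kwapień and Schütt [13]. The recursion below is a form of the second moment method for percolation on trees [14].

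LEMMA 5. *If $k\ge1$ and $\phi$ is a sum of maxima of width $p$, then*

$$E\phi(u_A)\le Ck^{7/2}\ln(2pd)\,E\phi(u_B).$$

*Proof.* It suffices to treat one term, $\phi(x)=\max_{s\le p}|a_s\cdot x|$. For a set $J$ of leaves put $\Phi(J)=\max_s(\sum_{i\in J}a_{si}^2)^{1/2}$. By (3),

$$\tfrac12\Phi(J)\le E_u\phi(u_J)\le\sqrt{2\ln(2p)}\,\Phi(J).\tag{12}$$

Let $\mu=E\Phi(B)$, which we may assume positive. Fix $y>0$ and put $\omega_s(J)=\sum_{i\in J}a_{si}^2/y^2$. Define $\kappa_s(v)=\min(1,\omega_s(\{v\}))$ at leaves, and

$$\kappa_s(v)=\min\Big(1,\ \tfrac12\sum_{v'\text{ child of }v}\kappa_s(v')\Big)$$

at internal nodes. Let $V$ be the set of nodes at which $\kappa_s=1$ for some $s$.

*Step 1: a recursion.* Let $b$ and $\kappa$ map the nodes to $[0,1]$. Suppose that at each node $v$, either $b(v)\ge\kappa(v)/2$, or $v$ is internal and

$$b(v)=\tfrac12\sum_{\text{columns }\{v',v''\}}\big[b(v')+b(v'')-b(v')b(v'')\big],\qquad\kappa(v)\le\tfrac12\sum_{v'\text{ child of }v}\kappa(v').$$

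We claim that $b(v)\ge\kappa(v)/(j+2)$ at level $j$. This is clear in the first case. In the second, the bracket is nondecreasing in each argument, and $\kappa(v')\kappa(v'')\le\frac12(\kappa(v')+\kappa(v''))$. Induction therefore gives

$$b(v)\ge\Big(\frac1{j+1}-\frac1{2(j+1)^2}\Big)\kappa(v)\ge\frac{\kappa(v)}{j+2}.$$

*Step 2: the probability of meeting $V$.* Apply Step 1 with $b(v)=\Pr(\mathcal B_v\cap V\ne\emptyset)$ and $\kappa(v)=\Pr(\mathcal A_v\cap V\ne\emptyset)$. These agree on $V$ and at the leaves, and elsewhere they satisfy the second case. Hence

$$\Pr(\mathcal B\cap V\ne\emptyset)\ge\Pr(\mathcal A\cap V\ne\emptyset)/(k+2).$$

Apply Step 1 again with $b(v)=1-Ee^{-\omega_s(B_v)}$ and $\kappa=\kappa_s$. The first case holds at leaves and the second at internal nodes. Since $\sqrt t\ge1-e^{-t}$, we get $E\Phi(B_v)\ge y/(k+2)$ for every $v\in V$.

List the nodes by decreasing level. The event that $v$ is the first node of $\mathcal B\cap V$ depends only on choices made at levels above $v$. It is thus independent of $B_v$, and on this event $B_v\subseteq B$. Summing over $v\in V$ gives $\mu\ge y\Pr(\mathcal B\cap V\ne\emptyset)/(k+2)$. Consequently

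$$\Pr(\mathcal A\cap V\ne\emptyset)\le(k+2)^2\mu/y.\tag{13}$$

*Step 3: the weight collected while avoiding $V$.* Fix $s$ and put

$$F(v)=E\Big[\exp\Big(\frac{\omega_s(A_v)}{2k+2}\Big)1(\mathcal A_v\cap V=\emptyset)\Big].$$

We claim that $F(v)\le1+\kappa_s(v)/(k+1-j)$ at level $j$. On $V$ we have $F=0$. At other leaves, use $e^t\le1+2t$ for $0\le t\le1$. At an internal node $v\notin V$, the number $F(v)$ is the average of $F(v')F(v'')$ over the two rows, and $\kappa_s(v)$ equals half the sum over the children. With $\alpha=1/(k+2-j)$, induction gives

$$F(v)\le1+\big(\alpha+\tfrac12\alpha^2\big)\kappa_s(v)\le1+\frac{\kappa_s(v)}{k+1-j}.$$

So $F\le2$ at the root. Put $\Lambda^2=(2k+2)\ln(2pd)$. Markov's inequality and a union bound over $s$ give

$$\Pr\big(\Phi(A)>\Lambda y,\ \mathcal A\cap V=\emptyset\big)\le1/d.\tag{14}$$

*Step 4: integration.* As $y$ was arbitrary, (13) and (14) show that

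$$\Pr(\Phi(A)>t)\le(k+2)^2\Lambda\mu/t+1/d\qquad(t>0).$$

Each leaf lies in $B$ with probability $2^{-k}$, so $|a_{si}|\le2^k\mu$ for all $s,i$. Since $|A|=2^k$, it follows that $\Phi(A)\le d\mu$. Bounding the tail by one on $[0,\mu]$ and integrating over $[\mu,d\mu]$, we obtain

$$E\Phi(A)\le\big(2+(k+2)^2\Lambda\ln d\big)\mu.$$

The lemma now follows from (12) and $\ln d=k\ln4$. □

THEOREM 4. *Let $k\ge1$ and $d=4^k$.*

*(a) The norm $h_k$ is the value function of a Z-formulation on $R^d$ whose matrix is a vertical block M-matrix of type $(2,\dots,2)$, with entries $0,\pm1$ and fewer than $4d/3$ columns.*

*(b) If a square Z-formulation of order $n$ and height $H$ approximates $h_k$ within $\rho$ on a neighborhood of $0$, then*

$$\rho\ \ge\ \frac{\sqrt d}{C(\ln d)^{9/2}\ln(Hd)}\ \ge\ \frac{\sqrt d}{C(\ln d)^{9/2}\ln(nd)}.$$

*(c) For each $n\ge d^2$, a square Z-formulation of order at most $n$ approximates $h_k$ within $\max(1,8\sqrt d/\log_2n)$ on $R^d$.*

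*(d) In any dimension $d$, every norm is approximated within $C\sqrt d$ by a square Z-formulation of order at most $Cd^2$.*

*Proof.* (a) Use one variable for each node. A leaf $i$ has the rows $z_i\pm x_i\ge0$. An internal node $v$ has the inequality $z_v-z_{v'}-z_{v''}\ge0$ for each of its two rows of children $\{v',v''\}$. Every representative submatrix is a triangular Z-matrix with unit diagonal. The root component of the least solution is $h_k(x)$.

(b) Let $\phi$ be given by Theorem 3(a). By (11) and Lemma 5,

$$\sqrt d\le E\phi(u_A)\le Ck^{7/2}\ln(Hd)\,E\phi(u_B)\le Ck^{9/2}\ln(Hd)\,\rho.$$

(c) For a node $v$ of level $j$, let $x^v$ be the part of $x$ below $v$. By induction on $k-j$, the function $2^{k-j}\max_vh_j(x^v)$ approximates $h_k$ within $2^{k-j}$. By induction on $j$, the norm $h_j$ is a maximum of $2^{2^{j+1}-1}$ linear forms. So (10) gives a square formulation of order at most $d\,4^{2^j}$. Choose the largest $j\le k$ with $4^{2^j}\le\sqrt n$. The order is then at most $n$, and either $j=k$ or $2^j>\frac18\log_2n$.

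(d) By John's theorem and a linear change of coordinates, it suffices to approximate $\|x\|_2$ within a constant. By (3) and the Cauchy–Schwarz inequality, $2E|u\cdot x|$ does so within $2$. This is a sum of maxima of width one. Apply Lemma 4 and Theorem 3(b). □

## 4. Conclusions

Vertical block Z-matrices share the least element property of square Z-matrices, but their value functions cannot in general be reproduced by square problems of comparable size. When the matrix is fixed and the data enter affinely, removing a single extra row can require exponential order. This holds for exact recovery by any affine map, and for approximation within any fixed factor below two by a nonnegative cost vector. With two rows in every block, the loss at polynomial order can be $\sqrt d$ up to logarithmic factors, which is the worst possible for a norm. In this sense the choice of technology in the generalized Leontief model is an essential addition to the square theory. The bounds concern the size of formulations, not the time needed to solve a given instance.

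Theorem 3 describes what the square class can do. A family of norms has square approximations of polynomial order and polylogarithmic factor if and only if it is approximated within a polylogarithmic factor by sums of maxima of polynomial width. We do not know whether the factor $\ln(2d)$ in that theorem is best possible, or what the correct power of $\ln d$ is in Theorem 4(b).

## References

1. S. Alaei, Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers, *SIAM Journal on Computing* **43**: 930–972 (2014).
2. B. Amos, L. Xu and J.Z. Kolter, Input Convex Neural Networks, *Proceedings of Machine Learning Research* **70**: 146–155 (2017).
3. E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff, On the Depth of Monotone ReLU Neural Networks and ICNNs, arXiv:2505.06169 (2025).
4. R.W. Cottle and G.B. Dantzig, A Generalization of the Linear Complementarity Problem, *Journal of Combinatorial Theory* **8**: 79–90 (1970).
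5. R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
6. M.H.A. Davis and I. Karatzas, A Deterministic Approach to Optimal Stopping, in F.P. Kelly (ed.), *Probability, Statistics and Optimisation*, Wiley, 1994.
7. A.A. Ebiefung and M.M. Kostreva, The Generalized Leontief Input-Output Model and Its Application to the Choice of New Technology, *Annals of Operations Research* **44**: 161–172 (1993).
8. A.A. Ebiefung and M.M. Kostreva, The Generalized Linear Complementarity Problem: Least Element Theory and Z-Matrices, *Journal of Global Optimization* **11**: 151–161 (1997).
9. C. Hertrich and G. Loho, Neural Networks and (Virtual) Extended Formulations, arXiv:2411.03006 (2024).
10. C. Hertrich and M. Stargalla, Tropical Circuits with Scalar Multiplication Gates, arXiv:2607.11540 (2026).
11. T.P. Hill and R.P. Kertz, Stop Rule Inequalities for Uniformly Bounded Sequences of Random Variables, *Transactions of the American Mathematical Society* **278**: 197–207 (1983).
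12. L. Klaus, A Strongly Polynomial Reduction for Linear Programs over Grids, arXiv:1405.1827 (2014).
13. S. Kwapień and C. Schütt, Some Combinatorial and Probabilistic Inequalities and Their Application to Banach Space Theory II, *Studia Mathematica* **95**: 141–154 (1989).
14. R. Lyons, Random Walks, Capacity and Percolation on Trees, *Annals of Probability* **20**: 2043–2088 (1992).
15. S.R. Mohan, S.K. Neogy and R. Sridhar, The Generalized Linear Complementarity Problem Revisited, *Mathematical Programming* **74**: 197–218 (1996).
16. G. Schechtman, More on Embedding Subspaces of $L_p$ in $\ell_r^n$, *Compositio Mathematica* **61**: 159–169 (1987).
17. A. Tamir, Minimality and Complementarity Properties Associated with Z-Functions and M-Functions, *Mathematical Programming* **7**: 17–31 (1974).
18. P. Wojtaszczyk, *Banach Spaces for Analysts*, Cambridge University Press, 1991.
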